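\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\um}{\underline m}
\newcommand{\bS}{{\bf S}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bSig}{{\boldsymbol\Sigma}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\allowdisplaybreaks

\title{Liberating the test function: A universal $H^{1/2}$ inequality for spectral statistics of complex Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, how much a linear spectral statistic of a complex Gaussian sample covariance matrix can fluctuate. The supremum of its variance over all dimensions $p$, sample sizes $n$ and population covariance matrices is comparable to the squared $H^{1/2}$ seminorm of the test function. This follows from a pointwise finite-sample bound on the two-point correlation function of the eigenvalues. We then prove a central limit theorem for every $H^{1/2}$ function in every spectral window containing a diverging number of eigenvalues. Nothing is assumed about $p/n$, the spectral norm, spikes, or the regularity of the population spectrum. The inequality also holds for arbitrary deformations of the GUE. We apply the results to testing covariance structure with non-smooth statistics.
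\end{abstract}

\noindent{\it MSC:} Primary 60B20; secondary 60F05, 62H15.\\
{\it Keywords:} sample covariance matrix; linear spectral statistics; variance inequality; central limit theorem; M-P law.

\section{Introduction and motivation}
Many procedures of multivariate analysis use a linear spectral statistic (LSS) $\sum_jf(\lambda_j)$. Here the $\lambda_j$ are the eigenvalues of $\bS_n=n^{-1}\sum_{i=1}^n\bx_i\bx_i^*$, and the observations have a $p\times p$ covariance matrix $\bSig$ with eigenvalues $\sigma_j$. To first order the spectrum is described by the Marchenko--Pastur (M-P) equation \cite{MP}
\begin{equation}\label{mp}
\xi=-\frac1{\um(\xi)}+\frac1n\sum_{j=1}^p\frac{\sigma_j}{1+\sigma_j\um(\xi)},\qquad \xi,\ \um(\xi)\in\C^+ .
\end{equation}
Its solution is the Stieltjes transform of a probability distribution $\underline F$, the companion M-P law. The central limit theorem (CLT) of Bai and Silverstein \cite{BS} describes the fluctuations of the LSS under three restrictions:
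\begin{itemize}
\item $p$ and $n$ are comparable;
\item $\|\bSig\|$ is bounded and the population spectral distribution converges;
\item $f$ is analytic.
\end{itemize}

Each restriction has been relaxed. The case $p/n\to\infty$ is treated in \cite{CP,QLY}, and diverging spikes in \cite{LHBS}. Yin \cite{Yin} asked for one principle covering all growth rates and all spectral norms. That paper rescales $n\bS_n$ by $(\sqrt p+\sqrt n)^2\|\bSig\|$ and gives a ``harmonic'' CLT under four moments. Its test functions are analytic, and a positive fraction of the $\sigma_j$ must be comparable to $\|\bSig\|$. Dimension-free first-order laws appear in \cite{Cheng}, and CLTs for more general dependence in \cite{YZ,RHYC}. For general $\bSig$ and comparable $p,n$, analyticity was replaced by three derivatives in \cite{NY}. Smooth mesoscopic statistics at regular parts of the spectrum were treated in \cite{LSX}.

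The natural smoothness threshold is much lower. The limiting variance is an $H^{1/2}$ norm, and Johansson \cite{Joh} conjectured, for invariant ensembles, that its finiteness suffices for the CLT. Results at this threshold are known for the circular and Gaussian unitary ensembles \cite{DE,Kopel}. For Wigner matrices, $H^{1+\epsilon}$ was reached in \cite{SW}, and $H^{1/2+\epsilon}$ inside the bulk in \cite{LS}. We know of no comparable result for a general population covariance matrix.

We show that the three restrictions can be removed together. The $H^{1/2}$ seminorm does not change when the spectrum is translated or dilated. It is therefore a candidate for a bound on the fluctuations that involves no normalization at all. We prove that for complex Gaussian data it is such a bound, with one constant for every $(p,n,\bSig)$, and that it is optimal for each individual $f$ up to that constant. Our distributional assumption is narrower than that of \cite{Yin}: we do not treat real or non-Gaussian sample covariance matrices.

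The starting point is the correlation kernel of \cite{BBP,Onatski}. Steepest descent for this kernel usually requires a regular edge or a similar hypothesis, as in \cite{HHN}. Two observations remove this need. First, the derivative of the phase is always an explicit factor times a function that maps the upper half-plane to the lower one. This gives contours that work uniformly in the bulk, in gaps, and at edges, cusps and spikes. Second, the boundary values of $1/\um$ always trace a chord-arc curve with an absolute constant.

Section \ref{main} states the results and Section \ref{appl} gives an application. The proofs are in Section \ref{proofs}, followed by the lemmas we quote and a discussion. The construction of the contours and some shorter arguments are in the Appendix.

\section{Main results}\label{main}
Throughout, $p,n\ge1$, the matrix $\bSig\neq0$ is positive semidefinite, and $\bx_1,\dots,\bx_n$ are independent circular complex Gaussian vectors with mean zero and covariance $\bSig$. Let
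\[
L(f)=\sum_{\lambda_j(\bS_n)>0}f(\lambda_j(\bS_n)),\qquad
[f]^2=\iint_{\R^2}\frac{(f(x)-f(y))^2}{(x-y)^2}\,dx\,dy .
\]
Test functions are real and measurable. We write $[f]_+^2$ for the same integral over $(0,\infty)^2$, and $\dot H^{1/2}=\{f:[f]<\infty\}$. For real $x$ we put $\um(x)=\um(x+i0)$.

\subsection{A universal variance inequality}
\begin{thm}\label{var}
There is an absolute constant $C$ such that, for every $f$,
\[
\frac1{4\pi^2}[f]_+^2\ \le\ \sup_{p,\,n,\,\bSig}\Var\,L(f)\ \le\ C\,[f]_+^2 .
\]
\end{thm}

The variance is read as $+\infty$ when $L(f)$ is not square integrable. The content of the theorem is the upper bound. It comes from a pointwise estimate for the one- and two-point correlation functions $R_1,R_2$ of the positive eigenvalues.

\begin{thm}\label{point}
There is an absolute constant $C$ such that, for all $p,n,\bSig$,
\[
|R_2(x,y)-R_1(x)R_1(y)|\le C\,\frac{|\um'(x)|\,|\um'(y)|}{|\um(x)-\um(y)|^2}
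\]
for all distinct $x,y>0$ outside the finite set where $\um'$ is infinite.
\end{thm}

The right side is the modulus of the main kernel in the covariance formula of \cite{BS}. Thus the limiting kernel dominates the exact one at every sample size and on every scale.

Since the constant is universal, the inequality survives limits and conditioning. This carries it to ensembles with no exact formulas.

\begin{cor}\label{gue}
Let ${\bf W}$ be a Hermitian matrix of any size with density proportional to $e^{-\tr{\bf W}^2/2}$. Let ${\bf A}$ be an independent Hermitian matrix such that $\Var\,\Phi({\bf A})\le\kappa$ for every $\Phi$ that is $1$-Lipschitz in the Frobenius norm. Then, for all $t>0$,
\[
\Var\,\tr f({\bf A}+\sqrt t\,{\bf W})\le C(1+\kappa/t)[f]^2 .
\]
\end{cor}

This covers every deterministic ${\bf A}$, with $\kappa=0$. It also covers every ${\bf A}$ satisfying a Poincar\'e inequality with constant $\kappa$, whatever its mean and dependence structure.

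\subsection{A harmonic CLT for all $H^{1/2}$ functions}
For nonreal $\xi=x+i\eta$ let
\[
\cN(\xi)=n\,\eta\,\Im\um(\xi)=n\int\frac{\eta^2}{(\lambda-x)^2+\eta^2}\,d\underline F(\lambda).
\]
This is a smoothed count of the eigenvalues that the M-P law places within distance $|\eta|$ of $x$. Define
\begin{equation}\label{V}
V_n(f)=\frac1{4\pi^2}\iint(f(x)-f(y))^2\,\Re\left[\frac{\um'(x)\um'(y)}{(\um(x)-\um(y))^2}-\frac{\um'(x)\overline{\um'(y)}}{(\um(x)-\overline{\um(y)})^2}\right]dx\,dy .
\end{equation}
We shall see that $0\le V_n(f)\le C[f]^2$. This form extends the Bai--Silverstein variance to $\dot H^{1/2}$.

\begin{thm}\label{clt}
Let $p=p_n$, $\bSig=\bSig_n$, $x_n\in\R$ and $\eta_n>0$ be any sequences with $\cN(x_n+i\eta_n)\to\infty$. Let $f\in\dot H^{1/2}$ and $f_n(x)=f((x-x_n)/\eta_n)$. Then the quadratic Wasserstein distance between the law of $L(f_n)-\E L(f_n)$ and $N(0,V_n(f_n))$ tends to zero. In particular, $\Var\,L(f_n)-V_n(f_n)\to0$.
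\end{thm}

\begin{remark}
The normalization of \cite{Yin} is $x_n=0$, $\eta_n=(1+\sqrt{p/n})^2\|\bSig\|$. Then $\underline F$ is supported in $[0,\eta_n]$, so $\cN\ge n/2$ and the only hypothesis is $n\to\infty$. Narrower windows resolve the semicircular spectrum that arises when $p/n\to0$ or $\infty$, and every mesoscopic scale at any location. The function $f$ may be unbounded, as $\log\log(e+1/|x|)$ is. The centering is the exact mean $\int f_n(x)K(x,x)\,dx$, with $K$ as in Lemma \ref{kernel}.
\end{remark}

\section{Statistical application: Identity test with non-smooth statistics}\label{appl}
Consider $H_0:\bSig=\bI_p$ against $\bSig\ne\bI_p$. Fix $f\in\dot H^{1/2}$, not almost everywhere constant on $[-1,1]$. One example is $\min(|x|^q,1)$ with any $q>0$, which limits the influence of each eigenvalue. Put
\begin{align}
\mathcal T&=\sum_{\lambda_j>0}f\left(\frac{\lambda_j-1-p/n}{2\sqrt{p/n}}\right),\notag\\
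v_0&=\frac1{4\pi^2}\iint_{[-1,1]^2}\frac{(f(x)-f(y))^2}{(x-y)^2}\,\frac{1-xy}{\sqrt{(1-x^2)(1-y^2)}}\,dx\,dy .\label{v0}
\end{align}
Reject $H_0$ when $|\mathcal T-\E_{\bI}\mathcal T|>z_{\alpha/2}\sqrt{v_0}$, where $z_{\alpha/2}$ is the upper normal quantile. Let $\Delta=\E_{\bSig}\mathcal T-\E_{\bI}\mathcal T$.

\begin{thm}\label{test}
The size of this test tends to $\alpha$ whenever $p\wedge n\to\infty$. For every $p,n,\bSig$ with $|\Delta|>z_{\alpha/2}\sqrt{v_0}$, its type II error is at most $C[f]^2/(|\Delta|-z_{\alpha/2}\sqrt{v_0})^2$.
\end{thm}

\begin{remark}
No alternative, however ill-conditioned, can hide a large mean shift behind a large variance. The test also applies to real $N(0,\bSig)$ observations ${\bf y}_1,\dots,{\bf y}_{2n}$, after forming $\bx_k=({\bf y}_{2k-1}+i{\bf y}_{2k})/\sqrt2$.
\end{remark}

\section{Proof of main theorems}\label{proofs}
Constants $c,C$ and those implied by $\lesssim,\asymp$ are absolute unless stated otherwise. By restricting to the range of $\bSig$, we assume all $\sigma_j>0$. Put $d_j=n/\sigma_j$ and
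\begin{gather*}
g(z)=\frac nz-\sum_j\frac1{z-d_j},\qquad \phi_\xi(z)=\xi z-n\log z+\sum_j\log(z-d_j),\\
U_z=\Big(\frac z{z-d_j}\Big)_{j\le p},\qquad B(z,w)=n-U_z\cdot U_w .
\end{gather*}
The dot product is bilinear, and $|\cdot|$ is the Euclidean norm. The function $e^{\phi_\xi}$ is single valued, and
\begin{equation}\label{gB}
\phi_\xi'=\xi-g,\qquad g(z)-g(w)=(z^{-1}-w^{-1})B(z,w).
\end{equation}

Let $\omega=-1/(n\um)$, extended by $\omega(\bar\xi)=\overline{\omega(\xi)}$ to the lower half-plane. Call $a$ \emph{admissible} if $a=1/\omega(\xi)$ with $\xi$ nonreal, or $a=1/\omega(\xi\pm i0)$ with $\xi>0$. By Lemma \ref{biane}, $g(a)=\xi$ and $|U_a|^2\le n$. Set $b_a=|B(a,a)|$ and $\beta_a=B(a,\bar a)$. For admissible $a,a'$,
\begin{gather}
B(a,a')=\frac{\xi-\xi'}{\omega(\xi)-\omega(\xi')},\qquad B(a,a)=\frac1{\omega'(\xi)},\label{Bom}\\
0\le\beta_a\le b_a,\qquad \beta_a+\beta_{a'}+|U_a-\overline{U_{a'}}|^2=2\Re B(a,a').\label{ball}
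\end{gather}

For $\xi\notin[0,\infty)$ and $y\in\C$ define
\begin{equation}\label{T}
T(\xi,y)=\frac1{2\pi i}\oint\int_0^\infty e^{\phi_y(w)-\phi_\xi(z)}B(z,w)\,\frac{dz}z\,\frac{dw}w .
\end{equation}
Here $w$ runs once around $0$, its only singularity. The variable $z$ runs along a ray, other than the positive axis, on which $\Re(\xi z)>0$. The function $T$ is analytic in $\xi$ and has boundary values $T(x\pm i0,y)$ for $x>0$.

The next lemma is the main estimate. It is proved in Appendix \ref{contours}.

\begin{lemma}\label{key}
Let $a$ be admissible and $\xi=g(a)$. There exist $s\in(0,1]$, a positive number $\hat b\ge b_a/2$, a loop $\Theta$ winding once around $0$, and a path $\Gamma$ from $0$ to $\infty$ with the following properties. The path $\Gamma$ may replace the ray in $T(\xi,\cdot)$, or in $T(\xi-i0,\cdot)$ when $\xi>0$ and $\Im a\ge0$. With
\[
h(z)=\Re\big(\phi_\xi(z)-\phi_\xi(a)\big),\qquad
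\cD(z)=\frac{|U_z-U_a|}{\hat b^{1/2}}+\frac{|(U_z-U_a)\cdot\overline{U_a}|}{\hat b},
\]
we have:
\begin{enumerate}
\item[(i)] $\displaystyle\int_\Gamma e^{-h}(1+\cD)\Big|\frac{dz}z\Big|\lesssim\frac1{s\hat b}$ \ and \ $\displaystyle\int_\Theta e^{h}(1+\cD)\Big|\frac{dw}w\Big|\lesssim s$.
\item[(ii)] If $\xi$ is nonreal and $\cN(\xi)\ge2$, then $s^{-2}=\hat b\asymp b_a$. Both integrals in (i), with $\cD$ in place of $1+\cD$, are then $\lesssim s\,\cN(\xi)^{-1/2}$.
\item[(iii)] If $a,a'$ are admissible and lie in the closed upper half-plane, then $\hat b\lesssim\hat b'+|B(a,a')|$, where $\hat b'$ belongs to $a'$.
\end{enumerate}
\end{lemma}

The quantity $\cD$ controls the variation of $B$. Write $\delta=U_z-U_a$ and $\delta'=U_w-U_{a'}$. Then
\[
B(z,w)-B(a,a')=-\delta\cdot U_{a'}-\delta'\cdot U_a-\delta\cdot\delta',
\]
and $|\delta\cdot U_{a'}|\le|\delta\cdot\overline{U_a}|+|\delta|\,|2B(a,a')|^{1/2}$ by \eqref{ball}. With $\Lambda=|B(a,a')|+\hat b+\hat b'$, and $\cD'$ belonging to $a'$, this gives
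\begin{equation}\label{Bvar}
|B(z,w)-B(a,a')|\lesssim\Lambda\,\big(\cD(z)+\cD'(w)+\cD(z)\cD'(w)\big).
\end{equation}

\subsection{Proof of Theorem \ref{point} and of the upper bound in Theorem \ref{var}}
There are three steps.
\begin{itemize}
\item {\bf Step 1:} We study the curve $\omega(\R)$.
\item {\bf Step 2:} We bound the correlation kernel in terms of this curve.
\item {\bf Step 3:} We integrate the bound.
\end{itemize}

\subsubsection{Step 1: The chord-arc property}
For distinct real $x,y$ write
\[
b_x=\frac1{|\omega'(x)|},\qquad B_{xy}=\frac{|x-y|}{|\omega(x)-\omega(y)|},\qquad \widetilde B_{xy}=\frac{|x-y|}{|\omega(x)-\overline{\omega(y)}|}\le B_{xy}.
\]
By Lemma \ref{biane}, the vector with entries $1/(1-d_j\omega(x))$ has norm at most $\sqrt n$ for every real $x$. Apply Lemma \ref{kor} to these vectors and their conjugates, using \eqref{gB}. We obtain
\begin{equation}\label{tri}
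\big|\sqrt{B_{xy}}-\sqrt{b_x}\big|\le\sqrt{\widetilde B_{xy}},\qquad\text{hence}\qquad b_x\le4B_{xy},\quad \big|\sqrt{b_x}-\sqrt{b_y}\big|\le2\sqrt{\widetilde B_{xy}} .
\end{equation}

\begin{lemma}\label{douglas}
For all $p,n,\bSig$ and $f$,
\[
\iint_{\R^2}(f(x)-f(y))^2\frac{|\omega'(x)\omega'(y)|}{|\omega(x)-\omega(y)|^2}\,dx\,dy\lesssim[f]^2 .
\]
\end{lemma}

\begin{proof}
The curve $\omega(\R)$ is the graph $u+iv(u)$ of Lemma \ref{biane}. Let $t_j=1/d_j$. On the finitely many intervals where $v>0$, put $R=u^2+v^2$ and $e_j=t_j^2-2t_ju+R$. Differentiating $\sum t_j^2/e_j=n$ twice gives
\[
R''\sum t_j^2e_j^{-2}=2\sum t_j^2(R'-2t_j)^2e_j^{-3}\ge0 .
\]
So $vv''\ge-(1+v'^2)$, and $F=vv'/\sqrt{1+v'^2}$ satisfies
\[
F'\ge\frac{v'^2-1}{\sqrt{1+v'^2}}\ge\sqrt{1+v'^2}-2 .
\]
Since $|F|\le v$, the function $F$ extends continuously by $0$ to the set $\{v=0\}$, where the inequality is trivial. Hence the arc length $\ell(x)=\int_0^x|\omega'|$ satisfies
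\begin{equation}\label{len}
|\ell(x)-\ell(y)|\le2|\omega(x)-\omega(y)|+\Im\omega(x)+\Im\omega(y).
\end{equation}

We claim that
\begin{equation}\label{ca}
|\ell(x)-\ell(y)|\le53\,|\omega(x)-\omega(y)| .
\end{equation}
Let $v=\Im\omega(x)$. If $v=0$, the claim follows from \eqref{len}.

If $v>0$ and $|x-y|>vb_x/16$, then \eqref{tri} and $\widetilde B_{xy}\le|x-y|/v$ give $B_{xy}\le25|x-y|/v$. That is, $v\le25|\omega(x)-\omega(y)|$, and \eqref{len} again gives the claim.

If $|x-y|\le vb_x/16$, then $\widetilde B_{xt}\le b_x/16$ for all $t$ between $x$ and $y$. By \eqref{tri}, $b_t\ge b_x/4$ and $B_{xy}\le2b_x$. So $|\ell(x)-\ell(y)|\le4|x-y|/b_x\le8|\omega(x)-\omega(y)|$. This proves \eqref{ca}.

Now let $I,I'$ be adjacent intervals of equal length, and let $y$ be the far endpoint of $I'$. For $x\in I$, \eqref{ca} and $b_x\le4B_{xy}$ give
\[
|\ell(I')|\le53|\omega(x)-\omega(y)|\le424\,|I|\,|\omega'(x)| .
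\]
Averaging over $x\in I$ gives $|\ell(I')|\le424|\ell(I)|$. By \eqref{ca}, the integral in the lemma is at most $53^2[f\circ\ell^{-1}]^2$. Lemma \ref{BA} finishes the proof.
\end{proof}

\subsubsection{Step 2: The kernel}
By Lemma \ref{kernel}, $R_1(x)R_1(y)-R_2(x,y)=K(x,y)K(y,x)$. Applying $\partial_z+\partial_w$ to the integrand of $K$ gives a function whose integral is zero. By \eqref{gB}, this yields a Christoffel--Darboux formula (compare \cite{DK}):
\[
(x-y)K(x,y)=\frac1{(2\pi i)^2}\oint\!\oint e^{\phi_y(w)-\phi_x(z)}B(z,w)\,\frac{dz}z\,\frac{dw}w .
\]
There is no singularity at $z=w$, so the contours can be moved independently. Opening the $z$ contour into two rays, we get
\begin{equation}\label{jump}
2\pi i\,(x-y)K(x,y)=T(x+i0,y)-T(x-i0,y).
\end{equation}
For real $y$ the two terms on the right are complex conjugates.

Let $a,a'$ be the admissible points in the closed upper half-plane that correspond to $x,y>0$. Use $\Gamma$ for $a$ and $\Theta$ for $a'$. Lemma \ref{key}(i) and \eqref{Bvar} give
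\[
|x-y|\,|K(x,y)|\lesssim\big|e^{\phi_y(a')-\phi_x(a)}\big|\,\frac{s'}{s\hat b}\,\Lambda .
\]
Multiply this by the same bound with $x$ and $y$ exchanged. The exponentials and the factors $s,s'$ cancel. By Lemma \ref{key}(iii), $\Lambda\lesssim B_{xy}+\min(\hat b,\hat b')$. Therefore
\[
(x-y)^2|K(x,y)K(y,x)|\lesssim\frac{\Lambda^2}{\hat b\hat b'}\lesssim\Big(1+\frac{B_{xy}}{b_x}\Big)\Big(1+\frac{B_{xy}}{b_y}\Big)\le\frac{25B_{xy}^2}{b_xb_y},
\]
where the last step is \eqref{tri}. In other words,
\begin{equation}\label{KK}
|K(x,y)K(y,x)|\lesssim\frac{|\omega'(x)\omega'(y)|}{|\omega(x)-\omega(y)|^2}.
\end{equation}
The right side is unchanged by the M\"obius map taking $\omega$ to $\um$. This proves Theorem \ref{point}.

\subsubsection{Step 3: The variance}
Suppose $[f]_+<\infty$. Then $\int_0^\infty f^2(1+x^2)^{-1}dx<\infty$. Since $K(x,x)$ is bounded and decays exponentially, $L(f)$ is square integrable. The number of positive eigenvalues is deterministic, so
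\begin{equation}\label{varK}
\Var\,L(f)=\frac12\iint_{(0,\infty)^2}(f(x)-f(y))^2K(x,y)K(y,x)\,dx\,dy .
\end{equation}
The even extension of $f$ satisfies $[f]^2\le4[f]_+^2$. The upper bound in Theorem \ref{var} now follows from \eqref{KK} and Lemma \ref{douglas}. \qed

\subsection{Proof of Theorem \ref{clt}}
We express the cumulants of resolvent traces through $T$, evaluate them, and then pass from rational functions to $\dot H^{1/2}$.

\subsubsection{Cumulants of resolvent traces}
Assume for now that $p\ge n$, so that there are $n$ positive eigenvalues. Put $r_\xi(x)=1/(\xi-x)$. We claim that for distinct nonreal $\xi_1,\dots,\xi_m$ with $m\ge2$, the joint cumulant is
\begin{equation}\label{cum}
{\rm cum}\big(L(r_{\xi_1}),\dots,L(r_{\xi_m})\big)=-\sum_\tau\left(\prod_{k}\frac{T(\xi_k,\xi_{\tau(k)})}{\xi_k-\xi_{\tau(k)}}-\prod_k\frac1{\xi_k-\xi_{\tau(k)}}\right),
\end{equation}
where $\tau$ runs over the $m$-cycles. Formulas of this type are known \cite{BE,ASW}. We include the derivation.

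The residue at $w=0$ shows that $K(x,y)=\sum_{l<n}\varphi_l(x)y^l$ for some functions $\varphi_l$. For $l<n$, integrate the contour formula for $K$ against $x^l$. The resulting $z$ integrand decays at least like $z^{-2}$, and its only pole outside the contour is $z=w$. Hence
\[
\int_0^\infty x^lK(x,y)\,dx=\frac{l!}{2\pi i}\oint e^{yw}w^{-l-1}dw=y^l .
\]
From \eqref{T}, $T(\xi,y)$ tends to $0$ as $\xi\to\infty$ and grows at most logarithmically as $\xi\to0$. So \eqref{jump} gives $T(\xi,y)=\int_0^\infty\frac{x-y}{x-\xi}K(x,y)\,dx$. It follows that
\begin{equation}\label{proj}
T(\xi,\xi)=1,\qquad r_\xi(y)-\int_0^\infty r_\xi(x)K(x,y)\,dx=\frac{T(\xi,y)}{\xi-y}.
\end{equation}

Let $\chi(y)=\prod_i(y-\lambda_i)$. Evaluate the functions $r_{\xi_1},\dots,r_{\xi_m},1,\dots,x^{n-1}$ at the points $y_1,\dots,y_m,\lambda_1,\dots,\lambda_n$. The resulting Cauchy--Vandermonde determinant equals
\[
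\det[r_{\xi_k}(y_l)]\ \det[\lambda_i^{\,l}]\ \prod_k\frac{\chi(y_k)}{\chi(\xi_k)} .
\]
It is unchanged if each $r_{\xi_k}$ is replaced by the function in \eqref{proj}, which is orthogonal to every $\varphi_l$. The joint density of the eigenvalues is $\det[\lambda_i^{\,l}]\det[\varphi_l(\lambda_i)]/n!$. Andr\'eief's identity therefore gives a block triangular determinant, and
\[
\det\Big[\frac1{\xi_k-y_l}\Big]\ \E\prod_k\frac{\chi(y_k)}{\chi(\xi_k)}=\det\Big[\frac{T(\xi_k,y_l)}{\xi_k-y_l}\Big].
\]
Put $y_k=\xi_k+\epsilon_k$, multiply row $k$ of both determinants by $-\epsilon_k$, and take logarithms. The coefficient of $\epsilon_1\cdots\epsilon_m$ in the logarithm of the expectation is the joint cumulant. In the expansion of $\log\det$, only closed walks that visit each index exactly once contribute to this coefficient. This proves \eqref{cum}.

\subsubsection{Asymptotics of the cumulants}
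Let $\xi_*=x_n+i\eta_n$ and $\cN_n=\cN(\xi_*)$. Take $\xi_k=x_n+\eta_n\kappa_k$, where $\kappa_1,\dots,\kappa_m$ range over fixed disjoint compact subsets of $\C\setminus\R$. In this part constants may depend on these sets and on $m$.

Write $a_k=1/\omega(\xi_k)$, and let $b_*$ and $\beta_*$ belong to $\xi_*$. Harnack's inequality gives $\cN(\xi_k)\asymp\cN_n$. By \eqref{ball}, $B(a_k,a_l)$ has positive real part, and it is holomorphic in each of $\xi_k,\xi_l$. By Lemma \ref{SP}, its modulus is $\asymp b_*$ if $\xi_k,\xi_l$ lie in the same half-plane, and $\asymp\beta_*\le b_*$ otherwise. So for large $n$, Lemma \ref{key}(ii) gives $s_k\asymp b_*^{-1/2}$ and $\Lambda\lesssim b_*$. Together with \eqref{Bvar}, this yields
\[
T(\xi_k,\xi_l)=e^{\phi_{\xi_l}(a_l)-\phi_{\xi_k}(a_k)}\Big(\alpha_k\gamma_lB(a_k,a_l)+O(\cN_n^{-1/2})\Big).
\]
Here $\alpha_k$ and $\gamma_l$ are the normalized $z$ and $w$ integrals in \eqref{T} with the factor $B$ omitted. Both are $O(b_*^{-1/2})$.

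For $k=l$ the left side equals $1$. So $\alpha_k\gamma_k=\omega'(\xi_k)(1+O(\cN_n^{-1/2}))$. Around a cycle the exponentials cancel, and \eqref{Bom} gives
\[
\prod_k\frac{T(\xi_k,\xi_{\tau(k)})}{\xi_k-\xi_{\tau(k)}}=\prod_k\frac{\omega'(\xi_k)}{\omega(\xi_k)-\omega(\xi_{\tau(k)})}+O(\eta_n^{-m}\cN_n^{-1/2}).
\]
For $m\ge3$ and distinct $u_k$ we have $\sum_\tau\prod_k(u_k-u_{\tau(k)})^{-1}=0$. Indeed, inserting $m$ between $k$ and $l$ in an $(m-1)$-cycle multiplies the product by $(u_m-u_l)^{-1}-(u_m-u_k)^{-1}$, and these factors telescope. Thus \eqref{cum} becomes
\begin{equation}\label{cumasy}
{\rm cum}\big(L(r_{\xi_1}),\dots,L(r_{\xi_m})\big)=I(m=2)\,\mathcal B(\xi_1,\xi_2)+O(\eta_n^{-m}\cN_n^{-1/2}),
\end{equation}
where
\[
\mathcal B(\xi,\xi')=\frac{\omega'(\xi)\omega'(\xi')}{(\omega(\xi)-\omega(\xi'))^2}-\frac1{(\xi-\xi')^2}.
\]

The cumulant and $\mathcal B$ are holomorphic in each variable off $\R$. Cauchy's formula on small disjoint circles extends \eqref{cumasy} to coinciding $\kappa_k$. If $p<n$, append $n-p$ population eigenvalues equal to $\epsilon$ and let $\epsilon\to0$. The cumulants and $\um$ converge, since zero eigenvalues only add constants. So \eqref{cumasy} holds for all $p$.

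\subsubsection{Completing the proof}
Let $F=\sum_kc_kr_{\xi_k}$ be a finite sum that is real on $\R$. The function $\mathcal B$ is $O(\xi^{-2})$ at infinity in each variable. Integrating over a thin contour around an interval containing $0$ and the support of $\underline F$, we get
\[
\sum_{k,l}c_kc_l\mathcal B(\xi_k,\xi_l)=-\frac1{4\pi^2}\oint\!\oint F(\xi)F(\xi')\mathcal B\,d\xi\,d\xi'
=\frac1{8\pi^2}\oint\!\oint\Big(\frac{F(\xi)-F(\xi')}{\omega(\xi)-\omega(\xi')}\Big)^2d\omega(\xi)\,d\omega(\xi').
\]
The last quotient is bounded, by \eqref{Bom} and $|B|\le2n$. The derivative $\omega'$ has only finitely many singularities, all integrable. Collapsing the contours onto $\R$ gives exactly $V_n(F)$.

Such functions $F$ are dense in $\dot H^{1/2}$ modulo constants, because one-sided exponentials are total in $L^2(|k|\,dk)$. Lemma \ref{douglas} gives $|V_n(f)|\lesssim[f]^2$. Also $V_n\ge0$: the models $(kp,kn,\bSig\otimes\bI_k)$ share the same $\um$, so \eqref{cumasy} with $k\to\infty$ shows that $V_n(F)$ is a limit of variances.

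If $f$ is such a rational function, \eqref{cumasy} shows that $\Var\,L(f_n)-V_n(f_n)\to0$ and that all higher cumulants tend to zero. The theorem follows in this case by the method of moments, applied along subsequences on which $V_n(f_n)$ converges.

For general $f$, choose a rational $f^\circ$ with $[f-f^\circ]\le\epsilon$. The seminorm is affine invariant, so Theorem \ref{var} gives $\Var\,L(f_n-f_n^\circ)\lesssim\epsilon^2$ for all $n$. Likewise $|V_n(f_n)^{1/2}-V_n(f_n^\circ)^{1/2}|\lesssim\epsilon$. The limit superior of the Wasserstein distance is therefore $O(\epsilon)$, and $\epsilon$ is arbitrary. \qed

\subsection{Proof of the remaining statements}
The lower bound in Theorem \ref{var}, Corollary \ref{gue} and Theorem \ref{test} are short consequences of the above. They are proved in Appendix \ref{rest}.

\section{Auxiliary lemmas}
We use the following known results.

\begin{lemma}[\cite{BBP} for $p\le n$, \cite{Onatski} for $p>n$]\label{kernel}
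The $p\wedge n$ positive eigenvalues of $\bS_n$ form a determinantal process on $(0,\infty)$ with kernel
\[
K(x,y)=\frac1{(2\pi i)^2}\oint\!\oint\frac{e^{\phi_y(w)-\phi_x(z)}}{w-z}\,dz\,dw .
\]
The $z$ contour lies in $\{\Re z>0\}$ and encloses all $d_j$. The $w$ contour is a small circle around $0$. Both are positively oriented.
\end{lemma}

\begin{lemma}[\cite{Biane}]\label{biane}
Let $t_j=1/d_j$ and $v(u)=\inf\{v\ge0:\sum_jt_j^2/((u-t_j)^2+v^2)\le n\}$. Then $v$ is continuous. The map
\[
\omega\mapsto g(1/\omega)=n\omega+\sum_jt_j+\sum_j\frac{t_j^2}{\omega-t_j}
\]
is a homeomorphism of $\{u+iv:v\ge v(u)\}$ onto $\C^+\cup\R$, conformal in the interior. By \eqref{mp}, its inverse is $-1/(n\um)$.
\end{lemma}

\begin{lemma}[Proposition 5.1.2 of \cite{Rudin}]\label{kor}
On the ball $\{U\in\C^p:|U|^2\le n\}$, the function $|n-U\cdot\overline{U'}|^{1/2}$ satisfies the triangle inequality.
\end{lemma}

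\begin{lemma}[\cite{BA,NS}]\label{BA}
Let $\ell$ be an increasing homeomorphism of $\R$ with $|\ell(I')|\le M|\ell(I)|$ for all adjacent intervals $I,I'$ of equal length. Then $[f\circ\ell^{-1}]\le C_M[f]$, where $C_M$ depends only on $M$.
\end{lemma}

The link between chord-arc curves and integrals like that in Lemma \ref{douglas} is studied in \cite{WZ}.

\begin{lemma}[Schwarz--Pick]\label{SP}
If $G$ is holomorphic on $\C^+$ and $\Im G<0$, then $|G'(z)|\le|\Im G(z)|/\Im z$. In particular, $\log|G|$ is $1$-Lipschitz in the hyperbolic metric $|dz|/\Im z$.
\end{lemma}

\section{Conclusion and discussion}
For complex Gaussian data, one seminorm of the test function governs the fluctuations of an LSS in all dimensions and for all populations. The same seminorm suffices for the CLT in every window with a diverging number of eigenvalues.

We have not found the best constant. The corresponding inequality for real data, or for non-Gaussian data with a smooth density, is left open. A proof of it will have to use the symmetry class. In the circular symplectic ensemble with $N$ points, the $N$th power sum has variance of order $N\log N$ \cite{Mehta}, so the analogous inequality fails there.

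\appendix
\section{Proof of Lemma \ref{key}}\label{contours}
By conjugation we may assume $\Im a\ge0$. Divide $z$, $a$ and all $d_j$ by $|a|$, and multiply $\xi$ by $|a|$. This changes none of $U$, $B$, $h$, $dz/z$ and $\cN=|\Im\xi\,\Im a|$. So let $a=e^{i\theta}$ with $0\le\theta\le\pi$, and write $\beta=\beta_a$. By \eqref{gB}, $\Im\xi=-\beta\sin\theta$ and $\cN=\beta\sin^2\theta$.

\subsection{Factorization of the phase}
Put $q_j=d_j/|a-d_j|^2$ and
\[
G_1(z)=\sum_j\frac{q_jz}{z-d_j},\quad G(z)=G_1(z)+\frac\beta{a-1/z},\quad J(z)=\sum_j\frac{q_jd_j}{|z-d_j|^2},\quad Q(z)=\frac{(z-a)(z-\bar a)}z .
\]
The $j$th entry of $U_z-U_w$ is $d_j(w-z)/((z-d_j)(w-d_j))$. With \eqref{gB}, this gives
\begin{gather}
B(z,a)=\beta+\frac{a(z-\bar a)}zG_1(z)=\frac{a(z-\bar a)}zG(z),\qquad z\phi_\xi'(z)=Q(z)G(z),\label{fact}\\
\frac{|U_z-U_a|^2}{|z-a|^2}=\frac{|U_z-\overline{U_a}|^2}{|z-\bar a|^2}=J(z),\qquad|(U_z-U_a)\cdot\overline{U_a}|=\frac{|z-a|}{|z|}|G_1(z)|,\label{UG}\\
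G_1(z)-G_1(w)=(w-z)\sum_j\frac{q_jd_j}{(z-d_j)(w-d_j)}.\label{Gdiff}
\end{gather}
For $z\in\C^+$ we have $-\Im G\ge-\Im G_1=J\,\Im z>0$. Thus Lemma \ref{SP} applies to $G$, and
\begin{equation}\label{Ubd}
|U_z-U_a|^2\le\frac{|z-a|^2}{\Im z}|G(z)|,\qquad|(U_z-U_a)\cdot\overline{U_a}|\le\frac{|z-a|}{|z|}|G(z)|+\beta\frac{|z-a|}{|z-\bar a|}.
\end{equation}

For $0<t\le1$ let $b(t)=(t+\sin\theta)|G(a+it)|$. By Lemma \ref{SP}, $b(t)$ is nondecreasing. By \eqref{fact}, $|B(a+it,a)|\le2b(t)$. Letting $t\to0$ shows that $b(t)\ge b_a/2\ge\beta/2$ for all $t$. Define
\[
s=\max\{t\in(0,1]:t^2b(t)\le1\},\qquad\hat b=b(s).
\]
Either $s^2\hat b=1$, or $s=1$ and $\hat b<1$.

If $\cN\ge2$, then $\hat b\ge\beta/2\ge1$. In that case
\begin{equation}\label{small}
s^2\hat b=1,\qquad s\le(2/\cN)^{1/2}\sin\theta .
\end{equation}
Lemma \ref{SP} then gives $\hat b\asymp\sin\theta\,|G(a)|=b_a/2$, which is the first claim in (ii).

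\subsection{Four branches from the saddle point}
Use the coordinate $z=e^\zeta$. Then $d\phi_\xi=G\,d\psi$, where $\psi(\zeta)=2(\sinh\zeta-\zeta\cos\theta)$ and $\psi'=Q$. Consider four curves $z_0(t)=e^{\zeta_0(t)}$ starting at $a$:
\begin{align*}
&\text{ascending:}&&\zeta_0(t)=\pm t+i\arccos\Big(\frac{t\cos\theta}{\sinh t}\Big),\quad t\ge0;\\
&\text{descending:}&&\zeta_0(t)=i(\theta-t),\ \ 0\le t\le\theta/2;\qquad\zeta_0(t)=i(\theta+t),\ \ 0\le t\le(\pi-\theta)/2 .
\end{align*}
A descending curve of length zero is omitted. Let $\rho=\min(t,1)$ and $r=\rho+\sin\theta$. Since $1-(t/\sinh t)^2\asymp\rho^2$, on all four curves
\begin{equation}\label{geo}
|\zeta_0'|\asymp1,\quad\frac{\Im z_0}{|z_0|}\asymp r,\quad\frac{|z_0-a|}{1+|z_0|}\asymp\rho,\quad\frac{|z_0-\bar a|}{1+|z_0|}\asymp r,\quad|Q(z_0)|\asymp\rho\,re^t .
\end{equation}
Hence $\Psi(t)=\int_0^t|Q(z_0)\zeta_0'|$ satisfies $\Psi\asymp\rho|Q(z_0)|\asymp\rho\Psi'$.

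On each curve $\Re\psi=0$. On the ascending curves $\Im\psi'$ has the sign of $\Re\zeta_0'$, so $d\psi=i\,d\Psi$. On the descending curves $d\psi=-i\,d\Psi$. In the rest of this subsection, the upper sign refers to ascending curves and the lower sign to descending ones. We have
\begin{equation}\label{base}
\pm h(z_0(t))=\int_0^t|\Im G(z_0)|\,d\Psi\ge0 .
\end{equation}

This is too weak when $G$ is nearly real, as happens at an edge. We therefore push each curve along the gradient of $\pm h$. For a small absolute $\epsilon>0$, let $z(t)=e^{\zeta(t)}$, where
\[
\zeta(t)=\zeta_0(t)\pm\epsilon\,\frac{\Psi(t)\,|G(z_0(t))|}{Q(z_0(t))\,G(z_0(t))}.
\]
The displacement is $O(\epsilon\rho)$. In the disc $|\zeta-\zeta_0(t)|\le c\rho$, the logarithmic $\zeta$-derivatives of $z-a$, $z-\bar a$, $Q$ and $G$ are $O(1/\rho)$, by \eqref{geo} and Lemma \ref{SP}. So $|\zeta'|\lesssim1$, and these four functions, as well as $\Im z$, change by factors $1+O(\epsilon)$ between $z_0(t)$ and $z(t)$. By \eqref{fact} and \eqref{base},
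\[
\pm h(z(t))\ge H(t):=\int_0^t|\Im G(z_0)|\,d\Psi+\frac\epsilon2\Psi(t)|G(z_0(t))|\ge0 .
\]
Lemma \ref{SP} gives $|\frac d{dt}G(z_0)|\lesssim|\Im G(z_0)|/\rho$. For small $\epsilon$, therefore,
\begin{equation}\label{Hp}
H'\ge(1-C\epsilon)|\Im G|\Psi'+\frac\epsilon2|G|\Psi'\gtrsim\rho\,\mu(t),\qquad\mu(t):=re^t|G(z_0(t))| .
\end{equation}

For $t\le\pi/2$, the hyperbolic distance from $z_0(t)$ to $a+i\rho$ is bounded, so $\mu(t)\asymp b(\rho)$. For $t\ge1$, the distance to $a+i$ is at most $t+C$, so $\mu(t)\gtrsim b(1)$. Thus $\mu\lesssim\hat b$ for $t\le s$, and $\mu\gtrsim\hat b$ for $t\ge s$. By \eqref{Ubd} and \eqref{geo}, at $z=z(t)$,
\begin{equation}\label{Dbd}
|U_z-U_a|^2\lesssim\frac{\rho^2}{r^2}\mu,\qquad|(U_z-U_a)\cdot\overline{U_a}|\lesssim\frac\rho r(\mu+\beta),\qquad\cD(z)\lesssim\frac\rho r\Big(1+\frac\mu{\hat b}\Big).
\end{equation}
So on each branch the integrals in (i) and (ii) are bounded by constant multiples of
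\[
I_0=\int e^{-H}\Big(1+\frac\mu{\hat b}\Big)dt\qquad\text{and}\qquad I_1=\int\frac\rho r\,e^{-H}\Big(1+\frac\mu{\hat b}\Big)dt,
\]
respectively.

For $t\ge s$, \eqref{Hp} gives $1+\mu/\hat b\lesssim H'/(\rho\hat b)$. Also $\int e^{-H}H'\,dt\le1$. Splitting the integrals at $t=s$, we find
\[
I_0\lesssim s+\frac1{s\hat b}\le\frac2{s\hat b},\qquad I_1\lesssim\frac{s^2+1/\hat b}{\sin\theta}.
\]
If $\cN\ge2$, then $I_1\lesssim s\cN^{-1/2}$ by \eqref{small}. On a descending branch we always have $I_0\lesssim s$. This is clear if $s^2\hat b=1$. If $s=1$, it holds because $t\le\pi/2$ and $\mu\lesssim\hat b$ there.

Let $\Gamma$ be the union of the two pushed ascending branches. It runs from $0$ to $\infty$ in $\C^+\cup\{a\}$. Since $G(\infty)=\xi\ne0$, the function $H$ grows at least linearly in $|z|$ along its unbounded end. That end therefore lies in a sector of $\C^+$ where $\Re(\xi z)/|z|$ is bounded below by a positive number. So $\Gamma$ may replace the ray in \eqref{T}. This proves (i) and (ii) for $\Gamma$.

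\subsection{Closing the loop $\Theta$}
Let a pushed descending branch end at $w_1=z(t_1)$. Continue it along the circle $|w|=|w_1|$, in the same angular direction, to the real axis. Since $\sin\theta\le2t_1$, we have $\rho\asymp r\asymp t_1$ on $[t_1/2,t_1]$. Also $|w_1-a|\asymp t_1$, $|w_1|\asymp1$, and the added arc has length $O(t_1)$.

On the upper half of this circle, $h$ is a concave function of $\cos\arg w$. Indeed, each $|w-d_j|^2$ is affine in $\cos\arg w$, and $\Im\xi\le0$. The circle meets an unpushed ascending curve at a point of argument $\theta+O(\epsilon t_1)$. At that point $h\ge0\ge h(w_1)$, by \eqref{base}. Since $|\arg w_1-\theta|=t_1(1+O(\epsilon))$, that point and the added arc lie on opposite sides of $w_1$. So the derivative of $h$ at $w_1$ in the direction of the arc is nonpositive.

For $w$ on the arc put $\varrho_j=|w-d_j|^2/|w_1-d_j|^2$. Subtracting the tangent line at $w_1$ gives
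\[
h(w)-h(w_1)\le\frac12\sum_j(\log\varrho_j-\varrho_j+1).
\]
Every term is nonpositive. So $\gamma=e^{h(w)-h(w_1)}$ satisfies
\[
\gamma\le1,\qquad\frac\gamma{|w-d_j|}\le\frac2{|w_1-d_j|}\quad\text{for all }j .
\]
Hence $\gamma^2J(w)\le4J(w_1)$ and, by \eqref{Gdiff}, $\gamma|G_1(w)|\le|G_1(w_1)|+Ct_1J(w_1)$. By \eqref{UG} and \eqref{Dbd},
\[
e^{h(w)}(1+\cD(w))\lesssim e^{-H(t_1)}\big(1+\mu(t_1)/\hat b\big).
\]
The function $H$ is increasing, and $\mu(t)\asymp\mu(t_1)$ on $[t_1/2,t_1]$. So the integral of $e^h(1+\cD)$ over the arc is $\lesssim I_1\le I_0$.

Let $\Theta$ consist of the pushed descending branches, the added arcs, and their mirror images in $\R$. It winds once around $0$. For the mirror images, note that
\[
U_{\bar w}-U_a=\overline{U_w-U_a}+(\overline{U_a}-U_a).
\]
By \eqref{ball}, $|\overline{U_a}-U_a|^2\le2b_a$ and $|(\overline{U_a}-U_a)\cdot\overline{U_a}|\le\beta+b_a\le2b_a$. So $\cD(\bar w)\lesssim1+\cD(w)$. Moreover,
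\[
h(\bar w)=h(w)-2\beta\sin\theta\,\Im w\le h(w).
\]
On the branches $\Im w\gtrsim\sin\theta$, so reflection gains a factor $e^{-c\cN}$ there. The reflected arcs contribute $O(I_1)$. This proves (i) and (ii) for $\Theta$.

\subsection{Proof of (iii)}
Let $\tilde b(t)$ be the function $b(t)$ belonging to $a'$. Fix $t\in(0,1]$, and put $w=a'+it|a'|$ and $M=|B(a,a')|+\tilde b(t)$. Applying \eqref{Ubd} at $a'$ gives
\[
|U_w-U_{a'}|^2\le\tilde b(t),\qquad|(U_w-U_{a'})\cdot\overline{U_{a'}}|\le3\tilde b(t).
\]
With \eqref{ball}, it follows that
\begin{equation}\label{M}
|B(w,a)|+|U_w-\overline{U_a}|^2+\beta\lesssim M .
\end{equation}

Return to the normalization $|a|=1$, and let $z=a+it$. Since $\Im w\ge t|w|/2$, we have
\[
|w-\bar a|\gtrsim(1+|w|)\,\Im z,\qquad|w-z|\lesssim|w-\bar a| .
\]
For the first bound, compare imaginary parts if $1/2\le|w|\le2$, and moduli otherwise. The second follows from the first.

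Put $Y=\Im z\,|G_1(z)|$. By \eqref{Gdiff}, the Cauchy--Schwarz inequality and $J(z)\,\Im z\le|G_1(z)|$,
\[
Y\le\Im z\,|G_1(w)|+|w-z|\sqrt{J(w)\,Y}.
\]
Using \eqref{fact}, \eqref{UG} and \eqref{M}, we deduce
\[
Y\lesssim\frac{|w-\bar a|}{|w|}|G_1(w)|+|w-\bar a|^2J(w)\lesssim M .
\]
Therefore $b(t)\le Y+2\beta\lesssim|B(a,a')|+\tilde b(t)$.

If $s\le s'$, take $t=s'$ to get $\hat b\le b(s')\lesssim|B(a,a')|+\hat b'$. If $s>s'$, then $s'<1$, and $\hat b\le s^{-2}<s'^{-2}=\hat b'$. \qed

\section{Proof of the lower bound, Corollary \ref{gue} and Theorem \ref{test}}\label{rest}
\paragraph{The null variance.}
Let $\bSig=\bI_p$. The continuous part of $\underline F$ is parametrized by $x=1+p/n+2\sqrt{p/n}\cos\vartheta$, and there $n\omega(x)=1+\sqrt{p/n}\,e^{i\vartheta}$. The bracket in \eqref{V} vanishes unless both points lie in this interval. Including the differentials, it equals
\[
\left(\frac1{4\sin^2\frac{\vartheta-\vartheta'}2}+\frac1{4\sin^2\frac{\vartheta+\vartheta'}2}\right)d\vartheta\,d\vartheta'=\frac{1-\cos\vartheta\cos\vartheta'}{(\cos\vartheta-\cos\vartheta')^2}\,d\vartheta\,d\vartheta' .
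\]
So $V_n$ is given by \eqref{v0} once the interval is mapped onto $[-1,1]$.

\paragraph{Theorem \ref{test}.}
Take $x_n=1+p/n$ and $\eta_n=2\sqrt{p/n}$. Under $H_0$ we have $\cN(x_n+i\eta_n)\ge(p\wedge n)/2$ and $V_n(f_n)=v_0>0$. Theorem \ref{clt} gives the size. The bound on the type II error is Chebyshev's inequality combined with Theorem \ref{var}.

\paragraph{The lower bound in Theorem \ref{var}.}
Let $\mathcal S(f)$ be the supremum of $\Var\,L(f)$ over $p$, $n$ and scalar matrices $\bSig$. We may assume it is finite. For scalar $\bSig$ the process is the Laguerre unitary ensemble, so $K(x,y)K(y,x)\ge0$. By \eqref{varK}, truncating $f$ at $\pm M$ does not increase $\mathcal S$. The seminorm $\mathcal S^{1/2}$ is invariant under dilations, so averaging over dilations does not increase it either. Hence there are bounded smooth functions $F_k$ on $(0,\infty)$ with $F_k\to f$ almost everywhere and $\mathcal S(F_k)\le\mathcal S(f)$.

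Given a compact $I\subset(0,\infty)$, choose a rational ratio $p/n<1$ and a scalar $\bSig$ whose M-P interval contains $I$. Multiply $F_k$ by a smooth cutoff equal to $1$ near that interval. As $n\to\infty$, this changes $L(F_k)$ only on an event of ex\-po\-nen\-tial\-ly small probability, and by $O(n)$. The last factor in \eqref{v0} is at least $1$, so Theorem \ref{clt} gives
\[
\mathcal S(f)\ge\frac1{4\pi^2}\iint_{I^2}\frac{(F_k(x)-F_k(y))^2}{(x-y)^2}\,dx\,dy .
\]
Let $k\to\infty$, using Fatou's lemma, and then let $I$ increase to $(0,\infty)$.

\paragraph{Corollary \ref{gue}.}
Suppose first that $f$ is bounded and continuous and ${\bf A}$ is deterministic. Fix $p$ equal to the size of ${\bf A}$, and take $\bSig=\bI_p+{\bf A}/\sqrt{nt}$. As $n\to\infty$, the matrix $\sqrt{nt}\,(\bS_n-\bI_p)$ converges in law to ${\bf A}+\sqrt t\,{\bf W}$. Theorem \ref{var} and affine invariance give the bound $C[f]^2$.

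Now let $\Phi({\bf A})=\E_{\bf W}\tr f({\bf A}+\sqrt t\,{\bf W})$. Its derivative in a Hermitian direction ${\bf M}$ is
\[
t^{-1/2}\,{\rm Cov}\big(\tr({\bf M}{\bf W}),\ \tr f({\bf A}+\sqrt t\,{\bf W})\big).
\]
Hence $|\nabla\Phi|^2\le C[f]^2/t$, and the law of total variance gives the claim for random ${\bf A}$. Finally, approximate a general $f$ by bounded continuous functions, both in seminorm and almost everywhere. The eigenvalues have a density, so Fatou's lemma completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem{ASW} G. Akemann, E. Strahov and T. W\"urfel (2020). Averages of products and ratios of characteristic polynomials in polynomial ensembles. {\it Ann. Henri Poincar\'e} 21.
\bibitem{BS} Z. Bai and J. Silverstein (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. {\it Ann. Probab.} 32.
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. {\it Ann. Probab.} 33.
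\bibitem{BE} M. Berg\`ere and B. Eynard (2009). Determinantal formulae and loop equations. arXiv:0901.3273.
\bibitem{BA} A. Beurling and L. Ahlfors (1956). The boundary correspondence under quasiconformal mappings. {\it Acta Math.} 96.
\bibitem{Biane} P. Biane (1997). On the free convolution with a semi-circular distribution. {\it Indiana Univ. Math. J.} 46.
\bibitem{CP} B. Chen and G. Pan (2015). CLT for linear spectral statistics of normalized sample covariance matrices with the dimension much larger than the sample size. {\it Bernoulli} 21.
\bibitem{Cheng} C. Cheng (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.
\bibitem{DK} E. Daems and A. Kuijlaars (2004). A Christoffel--Darboux formula for multiple orthogonal polynomials. {\it J. Approx. Theory} 130.
\bibitem{DE} P. Diaconis and S. Evans (2001). Linear functionals of eigenvalues of random matrices. {\it Trans. Amer. Math. Soc.} 353.
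\bibitem{HHN} W. Hachem, A. Hardy and J. Najim (2016). Large complex correlated Wishart matrices: fluctuations and asymptotic independence at the edges. {\it Ann. Probab.} 44.
\bibitem{Joh} K. Johansson (1998). On fluctuations of eigenvalues of random Hermitian matrices. {\it Duke Math. J.} 91.
\bibitem{Kopel} P. Kopel (2015). Regularity conditions for convergence of linear statistics of GUE. arXiv preprint.
\bibitem{LS} B. Landon and P. Sosoe (2022). Almost-optimal bulk regularity conditions in the CLT for Wigner matrices. arXiv:2204.03419.
\bibitem{LSX} Y. Li, K. Schnelli and Y. Xu (2021). Central limit theorem for mesoscopic eigenvalue statistics of deformed Wigner matrices and sample covariance matrices. {\it Ann. Inst. H. Poincar\'e Probab. Stat.} 57.
\bibitem{LHBS} Z. Liu, J. Hu, Z. Bai and H. Song (2023). A CLT for the LSS of large-dimensional sample covariance matrices with diverging spikes. {\it Ann. Statist.} 51.
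\bibitem{MP} V. Marchenko and L. Pastur (1967). Distribution of eigenvalues for some sets of random matrices. {\it Mat. Sb.} 72.
\bibitem{Mehta} M. L. Mehta (2004). {\it Random Matrices}, 3rd ed. Elsevier.
\bibitem{NS} S. Nag and D. Sullivan (1995). Teichm\"uller theory and the universal period mapping via quantum calculus and the $H^{1/2}$ space on the circle. {\it Osaka J. Math.} 32.
\bibitem{NY} J. Najim and J. Yao (2016). Gaussian fluctuations for linear spectral statistics of large random covariance matrices. {\it Ann. Appl. Probab.} 26.
\bibitem{Onatski} A. Onatski (2008). The Tracy--Widom limit for the largest eigenvalues of singular complex Wishart matrices. {\it Ann. Appl. Probab.} 18.
\bibitem{QLY} J. Qiu, Z. Li and J. Yao (2023). Asymptotic normality for eigenvalue statistics of a general sample covariance matrix when $p/n\to\infty$ and applications. {\it Ann. Statist.} 51.
\bibitem{RHYC} J. Ren, X. Han, Q. Yang and Y. Chen (2026). Central limit theorem for linear spectral statistics of high-dimensional separable covariance matrices under general conditions. arXiv:2612.01336.
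\bibitem{Rudin} W. Rudin (1980). {\it Function Theory in the Unit Ball of $\C^n$}. Springer.
\bibitem{SW} P. Sosoe and P. Wong (2013). Regularity conditions in the CLT for linear eigenvalue statistics of Wigner matrices. {\it Adv. Math.} 249.
\bibitem{WZ} H. Wei and M. Zinsmeister (2025). Dirichlet spaces over chord-arc domains. {\it Math. Ann.} 391.
\bibitem{Yin} Y. Yin (2024). Liberating dimension and spectral norm: A universal approach to spectral properties of sample covariance matrices. arXiv preprint.
\bibitem{YZ} Y. Yin and W. Zhou (2026). Traces of complex dependence: The GHOST framework for high-dimensional covariance inference. arXiv:2605.11372.
\end{thebibliography}

\end{document}
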